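\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks

\title{An additive bound on the fleet size in Euclidean vehicle routing problems with split deliveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every shortest split delivery plan in $\R^d$ has at most $2^{O(dq)}$ partly loaded vehicles per depot, where $q\ge3$ is the vehicle capacity. The fleet therefore exceeds its minimum by an amount independent of the total demand, whereas earlier bounds allow almost twice the minimum. More precisely, for $d\ge2$ and $q/2<\ell<q$, the largest possible number of vehicles at one depot with load at most $\ell$ is $2^{\Theta(d(2\ell-q))}$. It follows that the smallest average load in a single-depot instance requiring $m\ge2$ vehicles is $q/2+\Theta(\min\{q,\,1+(\log m)/d\})$.
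\end{abstract}

\noindent\textbf{\textit{Keywords---}} Split delivery; Fleet size; Euclidean distances; Worst-case analysis

\section{Introduction}

A routing plan of minimum length may use more vehicles than the demand makes necessary. We ask how many more it can use when distances are Euclidean. We work under four assumptions:
\begin{itemize}
\item \texttt{B1}: Each vehicle makes one closed route and brings its load to the depot where it started.
\item \texttt{B2}: All vehicles have the same integer capacity $q$. Demands are integers and may be split into integer parts.
\item \texttt{B3}: Depots and demand points lie in Euclidean space $\R^d$, and no demand point coincides with a depot.
\item \texttt{B4}: The total length of the routes is minimized.
\end{itemize}

Assumptions \texttt{B1}, \texttt{B2} and \texttt{B4} describe the usual split delivery problem, which includes capacitated routing with unit demands. A total demand $\varDelta$ needs at least $\lceil\varDelta/q\rceil$ vehicles. For one depot and any metric, the upper bounds $\lceil2\varDelta/q\rceil$ and $2\lceil\varDelta/q\rceil$ on the fleet of some optimal plan appear in \citet{labbe} and \citet{archetti}. They rest on the fact that two routes can be merged if their loads fit in one vehicle. \citet{eshragh} found the best bound that this fact implies, namely
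\begin{equation}\label{eq:eem}
\left\lceil\frac{\varDelta-q}{\lceil(q+1)/2\rceil}\right\rceil+1\qquad(\varDelta>q),
\end{equation}
and extended it to capacitated depots. They also proposed looking for stronger bounds under further assumptions.

Assumption \texttt{B3} turns out to be enough for a much stronger bound. We prove that, with $n$ capacitated depots and $q\ge3$, every optimal plan uses at most
\begin{equation}\label{eq:main}
\varDelta/q+n\,2^{O(dq)}
\end{equation}
vehicles. The second term depends neither on the number of demand points nor on their positions. Its exponential growth is unavoidable, already in the plane. We also find where one regime gives way to the other. Consider single-depot planar instances that require $m$ vehicles of large capacity $q$. If $\log m=o(q)$, the average load can be $(\frac12+o(1))q$, so that \eqref{eq:eem} is asymptotically attained. If $\log m$ exceeds a sufficiently large multiple of $q$, almost all vehicles are full.

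We know of no earlier bound for Euclidean instances with a smaller coefficient of $\varDelta$ than that of \eqref{eq:eem}. Tour partitioning \citep{haimovich} fills all vehicles but one, but its plans are only approximately optimal. Our result is closer in kind to the bound on the degree of a minimum spanning tree by a kissing number \citep{robins}. The exchanges we use are standard: moving a unit to another route, and joining two routes as in \citet{clarke}. Comparing the length of a path with its straight-line progress is also familiar; see, for example, the detours of \citet{blauth}.

The difficulty is that routes may have arbitrarily many different scales. A packing argument bounds the number of partly loaded routes at each scale, but it cannot bound their total. Indeed, \eqref{eq:main} fails for metrics that are arbitrarily close to Euclidean (Proposition~\ref{prop:star}). We use the fact that a small sideways detour from a straight segment has \emph{quadratic} cost. A partly loaded route that runs close to a long edge of another can then increase its angular distance from that edge by only a constant factor per stop. A recursion on the number of remaining stops turns this into a bound that covers all scales at once.

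Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:single} contains the upper bound and the matching constructions for one depot. Section~\ref{sec:multi} treats several depots, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation}\label{sec:notation}

We write $|x|$ for the Euclidean norm of a vector and $|\mathcal S|$ for the size of a set. Logarithms have base $2$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Each demand is regarded as a collection of \emph{units} at one location, and the same letter denotes a unit and its location. A \emph{route} is a closed polygon that starts at a depot and collects a nonempty sequence of at most $q$ units. Their number is its \emph{load}. Edges of length zero are allowed. A \emph{plan} is a set of routes that collects each unit exactly once. We identify plans that differ only by reversing routes or permuting units at the same location. An instance \emph{requires} $m$ vehicles if $m$ is the smallest number of routes in an optimal plan.

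The letter $\ell$ denotes an integer load threshold, with $q/2<\ell<q$ unless stated otherwise, and
\[
\kappa:=2\ell-q\ge1
\]
is the amount by which two loads of size $\ell$ overflow one vehicle. A route is \emph{light} if its load is at most $\ell$. The \emph{head} of an oriented light route consists of its first $\kappa$ units, or of all its units if it has fewer.

We refer to the following standard volume estimate as the \emph{packing property}. A ball of radius $r$ in a normed space of dimension $k$ contains at most $(1+2/\eta)^k$ points with pairwise distances at least $\eta r$. Hence it can be partitioned into at most $(1+4/\eta)^k$ sets of diameter at most $\eta r$.

The constants $A:=2^{10}$, $C:=1300$ and $c:=1/120$ are fixed throughout. They have not been optimized.

\section{Single depot}\label{sec:single}

In this section the only depot is at the origin.

\subsection{The upper bound}

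Fix an optimal plan, orient its routes, and let $N$ be the number of light routes. We assume that $N>2\kappa$, since otherwise there will be nothing to prove. Each light route has room for at least one more unit. We first select a family of light routes whose head units can be handed to routes outside the family. Below, $p(\mathcal S)$ stands for $\sum_{a\in\mathcal S}p(a)$.

\begin{lemma}\label{lem:prices}
There are a family $\F$ of at least $N/(4\kappa^2+1)$ light routes, and prices $p(a)\ge0$ on their head units, with the following properties for each $R\in\F$.
\begin{enumerate}
\item[(i)] If $a$ is a head unit of $R$, and $x,y$ lie on one edge of another route of $\F$, then
\[p(a)\le|x-a|+|a-y|-|x-y|.\]
\item[(ii)] If $x,a_1,\dots,a_j,y$ is a piece of $R$ of length $s$, where $a_1,\dots,a_j$ are consecutive head units and $x,y$ lie on the adjacent edges, then
\[s-|x-y|\le p(a_1)+\dots+p(a_j).\]
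\item[(iii)] Let $a$ be the last head unit of $R$. Let $y$ lie on an edge of another route $R'\in\F$ that is preceded only by head units. Let $\mathcal S$ consist of these units and the head of $R$. If $L$ and $L'$ are the distances travelled by $R$ up to $a$ and by $R'$ up to $y$, then
\[L+L'\le|a-y|+p(\mathcal S).\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each head unit $a$ of each light route, list the $2\kappa$ other light routes into which $a$ can be inserted most cheaply, breaking ties arbitrarily. Let $p(a)$ be the largest insertion cost on this list. Join two light routes if one occurs on a list belonging to the other. Any $k$ vertices of this graph span at most $2\kappa^2k$ edges, so the graph can be coloured greedily with $4\kappa^2+1$ colours. Let $\F$ be a largest colour class. The lists belonging to routes of $\F$ contain no route of $\F$.

In (i), the other route is not on the list of $a$, so $p(a)$ is at most the cost of inserting $a$ into it. By the triangle inequality, this cost is at most the stated expression.

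Any set $\mathcal S$ of at most $2\kappa$ head units of routes of $\F$ can be assigned greedily to distinct routes on their lists. Inserting them there is feasible, costs at most $p(\mathcal S)$, and adds nothing to a route of $\F$. In (ii), deleting $a_1,\dots,a_j$ from $R$ saves at least $s-|x-y|$, so the inequality follows from optimality.

For (iii), reassign $\mathcal S$ in this way. Replace $R$ and $R'$ by one route that collects the remaining units of $R$ in reverse order and then the remaining units of $R'$, or by nothing if no unit remains. Its load is at most $(\ell-\kappa)+\ell=q$. The replacement saves at least $L+L'-|a-y|$, and optimality again gives the claim.
\end{proof}

We now follow the routes of $\F$ outwards from the depot. Rescale so that no unit has a norm that is an integer power of $2$. For $R\in\F$ and a \emph{level} $t\in\mathbb Z$, let $H_R(t)$ be the set of head units collected before $R$ first reaches the sphere $|x|=2^t$. If $R$ never reaches this sphere, $H_R(t)$ is the whole head. We call $R$ \emph{active} at level $t$ if
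\[
H_R(t)\text{ is not the whole head}\qquad\text{and}\qquad p(H_R(t))\le2^t/4 .
\]
In that case, let $P_R(t)$ be the first point of $R$ on the sphere. It lies on an edge that ends at a head unit of norm greater than $2^t$, and the units preceding this edge are exactly those of $H_R(t)$. A route is active at all sufficiently low levels and at no sufficiently high level. Let $T_R$ be the lowest level at which $R$ is not active.

\begin{lemma}\label{lem:level}
For each $t$, at most $D:=2(17\kappa)^d$ routes of $\F$ have $T_R=t$.
\end{lemma}

\begin{proof}
First consider those with $p(H_R(t))>2^t/4$. Choose in each of them a unit of $H_R(t)$ with price greater than $2^t/(4\kappa)$. The chosen units have norm less than $2^t$. By Lemma~\ref{lem:prices}(i) with $x=y$, their pairwise distances exceed $2^t/(8\kappa)$. The packing property allows at most $(1+16\kappa)^d$ of them.

In each of the remaining routes, $H_R(t)$ is the whole head and has price at most $2^t/4$. The last head unit has norm less than $2^t$. It is not in $H_R(t-1)$, so it is reached after a distance of at least $2^{t-1}$. By Lemma~\ref{lem:prices}(iii), the last head units of two such routes are at distance at least $2^t-2^t/2$. Hence there are at most $5^d$ such routes.
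\end{proof}

For $t\le T_R$, let $a$ be the head unit at the end of the edge through $P_R(t-1)$. We call $t$ \emph{quiet} for $R$ if $|a|>2^{t+2}$, and \emph{busy} otherwise. If $t$ is quiet, then $H_R(t)=H_R(t-1)$, so $t<T_R$, and $P_R(t)$ lies on the same edge. In particular, $T_R$ is busy. At a busy level we have $2^{t-1}<|a|<2^{t+2}$, so each head unit accounts for at most three busy levels. Define the \emph{budget} of $R$ at a level $t\le T_R$ by
\[
b_R(t):=\bigl|\{\text{busy levels in }[t,T_R]\}\bigr|+\bigl|\{\text{head units not in }H_R(t-1)\}\bigr|.
\]
Both terms are nonincreasing in $t$, and $1\le b_R(t)\le4\kappa$. For $t<T_R$, define the \emph{state}
\[
\sigma_R(t):=2^{-t}\bigl(P_R(t-1),P_R(t)\bigr)\in\R^{2d}.
\]
We use the norm $\|(x,y)\|:=\max\{|x|,|y|\}$, in which every state has norm $1$. The next lemma says that a route close to a long edge of another route can move away from it only gradually.

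\begin{lemma}\label{lem:track}
Let $R,R'\in\F$ be distinct and let $t\le t'\le T_R$. Suppose that $t$ is quiet for $R$ and that all of $t,\dots,t'$ are quiet for $R'$. Put
\[
\varepsilon:=\|\sigma_R(t)-\sigma_{R'}(t)\|,\qquad j:=|H_R(t')\setminus H_R(t-1)|.
\]
If $A^{j+1}\varepsilon\le2$, then $t'<T_R$ and $\|\sigma_R(t')-\sigma_{R'}(t')\|\le A^{j+1}\varepsilon$.
\end{lemma}

\begin{proof}
Rescale by a power of $2$ so that $t=0$, and put $r:=2^{t'}\ge1$. As $0,\dots,t'$ are quiet for $R'$, a single edge of $R'$ passes through $P_{R'}(-1)$ and ends at norm greater than $4r$. Let $v$ be its unit direction and put $\beta(s):=P_{R'}(-1)+sv$. This edge is leaving the ball of radius $1/2$ at $s=0$, so $\langle\beta(0),v\rangle\ge0$. Thus $|\beta(s)|$ increases for $s\ge0$, and
\begin{equation}\label{eq:beta}
s\le|\beta(s)|\le s+\tfrac12\quad(s\ge0),\qquad\qquad \frac{\mathrm d}{\mathrm ds}|\beta(s)|\ge\frac{s}{s+1/2}\ge\frac12\quad(s\ge\tfrac12).
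\end{equation}

Let $\gamma$ parametrize $R$ by arc length, with $\gamma(0)=P_R(-1)$. Let the units $a_1,\dots,a_j$ of $H_R(t')\setminus H_R(-1)$ be collected at $s_1\le\dots\le s_j$. If $j\ge1$, then $s_1>7/2$, because level $0$ is quiet. If $H_R(t')$ is the whole head, then $j\ge1$ and we put $s_{j+1}:=s_j$. Otherwise, let $s_{j+1}$ be the first time at which $|\gamma|=r$. In both cases $|\gamma|\le r$ on $[0,s_{j+1}]$. Define
\[
g(s):=s-\langle\gamma(s)-\gamma(0),v\rangle=\frac12\int_0^s|\gamma'-v|^2,\qquad \eta_i:=8\cdot4^i\varepsilon\quad(0\le i\le j).
\]
The hypothesis gives $\eta_i\le1/64$. We claim that, for $i=0,\dots,j$,
\begin{equation}\label{eq:claim}
g(s)\le\eta_i^2s\qquad(0\le s\le s_{i+1}).
\end{equation}

\noindent\textbf{Step 1: Consequences of the claim.} Suppose that \eqref{eq:claim} holds for some $i$, and let $1/2\le s\le s_{i+1}$. The Cauchy--Schwarz inequality gives
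\begin{equation}\label{eq:close}
|\gamma(s)-\beta(s)|\le\varepsilon+\sqrt{2s\,g(s)}\le2\eta_is.
\end{equation}
By \eqref{eq:beta} we get $s\le r+s/32$, that is,
\begin{equation}\label{eq:short}
s\le32r/31 .
\end{equation}
Hence $|\beta(2s)|<4r$, and $\beta(2s)$ lies on the edge of $R'$. If $i<j$, take $s=s_{i+1}$ and apply Lemma~\ref{lem:prices}(i) with $x=\beta(0)$ and $y=\beta(2s)$. Write $\rho:=|a_{i+1}-\beta(s)|$. The parallelogram law gives $|x-a_{i+1}|^2+|a_{i+1}-y|^2=2s^2+2\rho^2$, and so
\begin{equation}\label{eq:price}
p(a_{i+1})\le2\sqrt{s^2+\rho^2}-2s\le\rho^2/s\le4\eta_i^2s_{i+1}.
\end{equation}

\noindent\textbf{Step 2: Proof of the claim.} We use induction on $i$. On $[0,s_1]$, the direction $w$ of $\gamma$ is that of $P_R(0)-P_R(-1)$. This vector has length at least $1/2$ and differs from $P_{R'}(0)-P_{R'}(-1)$ by at most $2\varepsilon$. Therefore $|w-v|\le8\varepsilon$, which gives \eqref{eq:claim} for $i=0$.

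Let $1\le i\le j$ and assume the claim for all smaller indices. Summing \eqref{eq:price} yields
\begin{equation}\label{eq:sum}
p(a_1)+\dots+p(a_i)\le5\eta_{i-1}^2s_i.
\end{equation}
It suffices to consider $s=s_i+\lambda\le s_{i+1}$ with $\lambda>0$. Let $w$ be the direction of $\gamma$ on $[s_i,s]$, and put $z:=a_i-\gamma(0)$ and $e:=s-|z+\lambda w|\ge0$. Lemma~\ref{lem:prices}(ii) and \eqref{eq:sum} give $e\le5\eta_{i-1}^2s_i$. Since $|z|\le s_i$,
\[
2se\ge s^2-|z+\lambda w|^2\ge2\lambda\bigl(s_i-\langle z,w\rangle\bigr).
\]
Moreover,
\[
\frac{s_i}2|w-v|^2\le\int_0^{s_i}|\gamma'-w|^2+\int_0^{s_i}|\gamma'-v|^2=2\bigl(s_i-\langle z,w\rangle\bigr)+2g(s_i).
\]
Combining the two inequalities, we obtain
\begin{align*}
g(s)=g(s_i)+\frac\lambda2|w-v|^2&\le\Bigl(1+\frac{2\lambda}{s_i}\Bigr)g(s_i)+\frac{2se}{s_i}\\
&\le\frac{2s}{s_i}\bigl(g(s_i)+e\bigr)\le12\eta_{i-1}^2s\le\eta_i^2s.
\end{align*}

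\noindent\textbf{Step 3: $R$ is active at level $t'$.} Both $H_R(-1)$ and $H_{R'}(-1)$ have price at most $1/8$. If $H_R(t')$ were the whole head, Lemma~\ref{lem:prices}(iii) with $a=a_j$ and $y=\beta(s_j)$ would give, by \eqref{eq:close} and \eqref{eq:sum},
\[
2s_j\le2\eta_js_j+5\eta_j^2s_j+1/4.
\]
This is impossible for $s_j>7/2$ and $\eta_j\le1/64$. Furthermore, \eqref{eq:short} and \eqref{eq:sum} give $p(H_R(t'))\le1/8+r/8\le r/4$. Thus $R$ is active at level $t'$, and $t'<T_R$.

\medskip
\noindent\textbf{Step 4: The states at level $t'$.} We need $|P_R(k)-P_{R'}(k)|\le A^{j+1}\varepsilon r$ for $k\in\{t'-1,t'\}$. This is clear if $k=-1$. Otherwise $P_R(k)=\gamma(s)$ and $P_{R'}(k)=\beta(s')$, where $1/2\le s\le s_{j+1}$ and $s'\ge1/2$. By \eqref{eq:close}, the norms of $\beta(s)$ and $\beta(s')$ differ by at most $2\eta_js$. Then \eqref{eq:beta} gives $|s-s'|\le4\eta_js$, and
\[
|P_R(k)-P_{R'}(k)|\le6\eta_js\le56\cdot4^j\varepsilon r\le A^{j+1}\varepsilon r.\qedhere
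\]
\end{proof}

We count the routes of $\F$ by a recursion in two parameters. For integers $b,i\ge0$, call $\G\subseteq\F$ a \emph{$(b,i)$-bundle} if there are a starting level $t_0$ and reference points $\zeta(t)\in\R^{2d}$, $t\ge t_0$, such that every $R\in\G$ satisfies $t_0\le T_R$, $b_R(t_0)\le b$, and
\[
\|\sigma_R(t)-\zeta(t)\|\le2^iA^{-b_R(t)}\qquad\text{at each level $t\ge t_0$ that is quiet for $R$.}
\]
Let $V(b,i)$ be the largest size of a $(b,i)$-bundle. Budgets are positive, so $V(0,i)=0$. We also put $V(b,-1):=0$.

\begin{lemma}\label{lem:recursion}
Let $K:=(1+8A)^{2d}$. For $b\ge1$ and $i\ge0$,
\[
V(b,i)\le(K+2)V(b-1,i)+K\,V(b,i-1)+(K+1)D .
\]
\end{lemma}

\begin{proof}
Let $\G$ be a $(b,i)$-bundle with starting level $t_0$. For every $u\ge t_0$,
\begin{equation}\label{eq:spent}
\bigl|\{R\in\G:\ T_R\ge u\text{ and $R$ has a busy level in }[t_0,u]\}\bigr|\le D+V(b-1,i).
\end{equation}
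Indeed, Lemma~\ref{lem:level} counts the routes with $T_R=u$. The others have $b_R(u+1)\le b-1$, so they form a $(b-1,i)$-bundle with starting level $u+1$ and the same reference points.

At most $V(b-1,i)$ routes of $\G$ have $b_R(t_0)<b$. By \eqref{eq:spent}, the level $t_0$ is busy for at most $D+V(b-1,i)$ routes. The states at level $t_0$ of all remaining routes lie in a ball of radius $2^iA^{-b}$. By the packing property, these routes fall into at most $K$ classes, within each of which the states differ by at most $2^{i-1}A^{-b-1}$.

Fix a class. For each member, consider its first busy level after $t_0$. Let $R'$ be a member for which this level is highest, and call the level $u$. Every member has a busy level in $[t_0,u]$, so at most $D+V(b-1,i)$ members have $T_R\ge u$. It remains to show that at most $V(b,i-1)$ members have $T_R<u$.

Let $R$ be such a member. Then $R\ne R'$, and the levels $t_0,\dots,T_R$ are quiet for $R'$. We use Lemma~\ref{lem:track} with $t=t_0$ and $\varepsilon\le2^{i-1}A^{-b-1}$.

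\medskip
\noindent\textbf{Case 1: $i=0$.} Take $t'=T_R$. Since $j\le b$, we have $A^{j+1}\varepsilon\le1/2$. The lemma gives $T_R<T_R$, so there is no such member.

\medskip
\noindent\textbf{Case 2: $i\ge1$.} Let $t'\ge t_0$ be quiet for $R$. Then $H_R(t')=H_R(t'-1)$, and so $b_R(t')\le b-j$. Hence
\[
\|\sigma_R(t')-\sigma_{R'}(t')\|\le A^{j+1}\varepsilon\le2^{i-1}A^{j-b}\le2^{i-1}A^{-b_R(t')}.
\]
The first inequality is Lemma~\ref{lem:track} if $A^{j+1}\varepsilon\le2$, and is trivial otherwise. The members with $T_R<u$ therefore form a $(b,i-1)$-bundle, with starting level $t_0$ and reference points $\sigma_{R'}(t)$ for $t<u$. Reference points at higher levels play no role.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge1$ and $q/2<\ell<q$. Every optimal plan of a single-depot instance in $\R^d$ has at most $2^{Cd(2\ell-q)}$ routes with load at most $\ell$.
\end{theorem}

\begin{proof}
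Lemma~\ref{lem:recursion} and induction on $b+i$ give $V(b,i)\le D(3K+3)^{b+i}$. States have norm $1$, budgets are at most $4\kappa$, and $A=2^{10}$. So $\F$ is a $(4\kappa,40\kappa)$-bundle, with $\zeta=0$ and any sufficiently low starting level. Since $3K+3\le2^{29d}$,
\[
N\le(4\kappa^2+1)\cdot2(17\kappa)^d\cdot2^{29d\cdot44\kappa}\le2^{4\kappa+5d\kappa+1276d\kappa}\le2^{Cd\kappa}.\qedhere
\]
\end{proof}

The theorem needs exact Euclidean distances, as the following weighted star shows.

\begin{proposition}\label{prop:star}
For all $\varepsilon>0$ and $m,q\ge1$, there is a metric instance whose distances are within a factor $1+\varepsilon$ of those of points on a line, and whose unique optimal plan has $m$ routes of load $\lfloor q/2\rfloor+1$.
\end{proposition}

\begin{proof}
Place demands $\lfloor q/2\rfloor+1$ at $\Lambda,\Lambda^2,\dots,\Lambda^m\in\R$, with $\Lambda$ large. Increase the distance between distinct points $\Lambda^i$ and $\Lambda^j$ to $\Lambda^i+\Lambda^j$. This multiplies it by at most $(\Lambda+1)/(\Lambda-1)$. Each visit to $\Lambda^i$ now costs $2\Lambda^i$, so an optimal plan visits each point once. No two demands fit in one vehicle.
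\end{proof}

\subsection{Tightness}

We give two constructions. The first is used when $\kappa$ is small.

\begin{lemma}\label{lem:code}
For $d\ge2$ and $1\le m\le\lceil e^{d/8}\rceil$, some instance in $\R^d$ has a unique optimal plan, which consists of $m$ routes of load $\ell$.
\end{lemma}

\begin{proof}
Take a maximal set of unit vectors with pairwise distances greater than $1$. The caps $\{x:\langle x,u\rangle\ge1/2\}$ around its elements $u$ cover the unit sphere. Each cap has normalized measure at most $e^{-d/8}$ \citep[Lemma~2.2]{ball}, so the set has at least $m$ elements. Place a demand $\ell$ at $m$ of them.

Given a plan, consider a component of the incidence graph between demand points and routes, with $\mu$ points and $\nu$ routes. It has at least $\mu+\nu-1$ incidences, and $2\nu\ge\mu+1$ because $\ell>q/2$. A route through $k$ distinct points has length at least $k+1$, with strict inequality if $k\ge2$. The routes of the component thus have total length at least $\mu+2\nu-1\ge2\mu$. Equality forces $\mu=\nu=1$. Hence the plan with $m$ direct trips is the only optimal one.
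\end{proof}

In the second construction, each route starts as a direct trip in a fixed direction. We then add units ever closer to the depot. They steer both ends of the route into the opposite hemisphere, which makes room for the next route.

\begin{lemma}\label{lem:steer}
Let $d\ge2$, $\kappa\ge9$ and $h:=\lfloor(\kappa-1)/2\rfloor$. For $1\le m\le2^{(d-1)(h-3)-1}$, some instance in $\R^d$ has a unique optimal plan, which consists of $m$ routes of load $\ell$.
\end{lemma}

\begin{proof}
Distances on the unit sphere are angular in this proof, and $z$ denotes its south pole. Take a maximal subset of the open unit ball of $\R^{d-1}$ with pairwise distances greater than $2^{3-h}$. By comparison of volumes, it has at least $2^{(d-1)(h-3)}\ge2m$ points. Lift $2m$ of them vertically to the open northern hemisphere, and number them $u_1,\dots,u_{2m}$ in order of nondecreasing distance from the north pole. Their pairwise distances still exceed $2^{3-h}$.

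The two \emph{ends} of a route are its edges at the depot. The \emph{direction} of an end leading to a unit $a$ is $a/|a|$. Starting from the empty instance, we add demand points one at a time and maintain two properties: the optimal plan is unique, and none of its edges between two units contains the depot.

Suppose that we add a demand of at most $q$ at $\lambda x$, where $|x|=1$ and $\lambda>0$ is sufficiently small. The optimal length increases by at most $2\lambda$. There are finitely many plans, so deleting the new units from any new optimal plan gives the old optimal plan. No new unit is collected between two old units of a route, because the cost of doing so stays bounded away from zero as $\lambda\to0$. The new units are therefore collected by new routes, each of length $2\lambda$, or at ends of old routes. Using an end that leads to $a$ and has direction $v$ costs
\begin{equation}\label{eq:end}
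\lambda+|a-\lambda x|-|a|=\lambda\bigl(1-\langle x,v\rangle\bigr)+o(\lambda).
\end{equation}

Assume that the optimal plan consists of $k<m$ routes of load $\ell$, with end directions $u_1,\dots,u_{2k}$. We add one more route in two steps.

\medskip
\noindent\textbf{Step 1: Creating the route.} Add a demand $\ell-2h$ at $\lambda z$. As $2h\le\kappa-1$, this demand exceeds the spare capacity $q-\ell$ of an old route. Without a new route, at least two old routes must be used. By \eqref{eq:end}, each of them costs more than $\lambda$, since $\langle z,u_i\rangle<0$. The unique optimum is therefore to collect the whole demand with one new route. Both of its ends have direction $z$.

\medskip
\noindent\textbf{Step 2: Steering its ends.} Let $u:=u_{2k+1}$ and fix a meridian arc from $z$ to $u$. Put $x_0:=z$ and $x_h:=u$. For $1\le i<h$, let $x_i$ be the midpoint of the part of this arc between $x_{i-1}$ and $u$. For $i=1,\dots,h$ in turn, add one unit in direction $x_i$, each time with a sufficiently small $\lambda$.

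We check that $x_i$ is strictly closer to $x_{i-1}$ than to any point $u'$ that precedes $u$ in our list. All such $u'$ lie in the closed cap around the north pole that has $u$ on its boundary. For $1\le i<h$, the unique point of this cap nearest to $x_i$ is $u$, and $x_i$ is equally far from $u$ and $x_{i-1}$. For $i=h$, the distance from $u$ to $x_{h-1}$ is at most $\pi2^{1-h}<2^{3-h}$. In addition, for $i\ge2$ the point $x_i$ is strictly closer to $x_{i-1}$ than to $z$.

Consecutive points $x_{i-1},x_i$ are at distance at most $\pi/2$. By \eqref{eq:end}, the unique cheapest way to collect the $i$th unit is thus at the end of the new route with direction $x_{i-1}$. (For $i=1$ both ends qualify, but they give the same plan.) That end now has direction $x_i$, and the new edge between two units avoids the depot. After $h$ additions, the end has direction $u_{2k+1}$.

Repeat Step 2 with $u:=u_{2k+2}$ for the other end, which still has direction $z$. The load of the new route is then $\ell$, and the old routes are unchanged. This completes the induction.
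\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $q/2<\ell<q$ and $1\le m\le\lceil2^{cd(2\ell-q)}\rceil$. Some single-depot instance in $\R^d$ has a unique optimal plan, which consists of $m$ routes of load $\ell$.
\end{theorem}

\begin{proof}
If $\kappa<20$, then $2^{cd\kappa}\le2^{d/6}\le e^{d/8}$ and Lemma~\ref{lem:code} applies. If $\kappa\ge20$, then $(d-1)(h-3)-1\ge(d-1)(\kappa/2-5)\ge d\kappa/8$ and Lemma~\ref{lem:steer} applies.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine how little demand can force a given fleet. Let $\varDelta_d(m,q)$ be the smallest total demand of a single-depot instance in $\R^d$ that requires $m$ vehicles.

\begin{theorem}\label{thm:average}
Uniformly for $d\ge2$, $m\ge2$ and $q\ge1$,
\[
\frac{\varDelta_d(m,q)}{m}=\frac q2+\Theta\!\left(\min\Bigl\{q,\ 1+\frac{\log m}{d}\Bigr\}\right).
\]
\end{theorem}

\begin{proof}
Take an instance that requires $m$ vehicles and an optimal plan with $m$ routes. No two routes can be merged, so any two or more of them have average load at least $(q+1)/2$. Put $k:=\min\{q,(\log m)/d\}$. If $k\le8C$, this already gives the lower bound.

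If $k>8C$, choose $\ell$ so that $k/(2C)-2\le\kappa\le k/(2C)$. Then $q/2<\ell<q$. By Theorem~\ref{thm:upper}, at most $2^{dk/2}\le\sqrt m\le m/2$ routes are light. The $\lfloor m/2\rfloor$ heaviest routes thus have loads at least $\ell+1\ge q/2+k/(4C)$. The others have average load greater than $q/2$. The overall average is at least $q/2+k/(12C)$.

For the upper bound, let $\ell$ be the smallest integer greater than $q/2$ with $2^{cd(2\ell-q)}\ge m$. Then $\kappa\le2+(\log m)/(cd)$. If $\ell<q$, use Theorem~\ref{thm:lower}. If $\ell\ge q$, use one demand point with demand $mq$. In both cases the instance requires $m$ vehicles, and the average load is $q/2+\min\{\kappa,q\}/2$.
\end{proof}

\section{Multiple depots}\label{sec:multi}

Now let there be $n\ge1$ depots, each of which may have a limit on the total load it receives. We consider only feasible instances.

\begin{theorem}\label{thm:multi}
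Let $q/2<\ell<q$. Every optimal plan in $\R^d$ has at most $n2^{Cd(2\ell-q)}$ routes with load at most $\ell$, and hence uses at most
\[
\frac{\varDelta}{\ell+1}+n\,2^{Cd(2\ell-q)}
\]
vehicles. For $d\ge2$ and $q\ge3$, the largest amount $E_d(n,q)$ by which the required fleet can exceed $\lceil\varDelta/q\rceil$ satisfies
\[
\left\lfloor\frac nq\,2^{cd(q-2)}\right\rfloor\le E_d(n,q)\le n\,2^{Cd(q-2)}.
\]
\end{theorem}

\begin{proof}
The routes of one depot form an optimal single-depot plan for the units they collect, since rearranging these units changes no depot's total load. Theorem~\ref{thm:upper} therefore applies at each depot. All routes that it does not count carry at least $\ell+1$ units. Taking $\ell=q-1$ gives the upper bound on $E_d(n,q)$.

For the lower bound, take $n$ translates of the largest instance of Theorem~\ref{thm:lower} with $\ell=q-1$, each with its own depot of sufficient capacity. If they are far enough apart, no optimal route meets two of them. The optimal plan then has $M\ge n2^{cd(q-2)}$ routes of load $q-1$, and $M-\lceil M(q-1)/q\rceil=\lfloor M/q\rfloor$.
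\end{proof}

The proof of Theorem~\ref{thm:upper} uses optimality only through the two exchanges in Lemma~\ref{lem:prices}. Neither adds a route or moves a unit to another depot. The bound $n2^{Cd(2\ell-q)}$ therefore also holds with nonnegative fixed costs per vehicle, with depot opening costs, and with upper limits on the fleet. It holds as well for any plan that these exchanges cannot shorten. Table~\ref{tab} compares the Euclidean and metric worst cases. Its metric column follows from the merging argument and Proposition~\ref{prop:star}.

\begin{table}[h]
\centering
\caption{Worst cases for one depot, with $d\ge2$, $m\ge2$ and $q/2<\ell<q$}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Quantity & Arbitrary metric & $\R^d$\\
\midrule
Number of routes with load at most $\ell$ & unbounded & $2^{\Theta(d(2\ell-q))}$\\
Required fleet minus $\lceil\varDelta/q\rceil$, for large $dq$ & unbounded & $2^{\Theta(dq)}$\\
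Average load when $m$ vehicles are required & $q/2+\Theta(1)$ & $q/2+\Theta(\min\{q,\,1+\frac{\log m}{d}\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a fixed capacity and dimension, an optimal Euclidean split delivery plan needs only a bounded number of extra vehicles per depot. We determined the growth of this number up to a constant factor in the exponent, and did the same for the number of vehicles below each load threshold.

The constant $C$ is far too large for Theorem~\ref{thm:upper} to be useful in preprocessing, and the true exponential rate remains open even in the plane. Large counts do require a wide range of distances. For one depot, let $\Phi$ be the ratio of the largest to the smallest distance from the depot to a demand point. Then $T_R$ takes at most $2+\log\Phi$ values, so Lemmas~\ref{lem:prices} and~\ref{lem:level} alone bound the number of light routes by $2(4\kappa^2+1)(17\kappa)^d(2+\log\Phi)$. It would be useful to find the best bound in terms of $\Phi$. It is also open which other norms admit an additive bound independent of $\Phi$. The Manhattan norm is a natural first case.

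\end{document}
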